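# Near-Optimal Selection of Communication Arcs for the Weighted ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence guarantee of the weighted alternating direction method of multipliers (ADMM) is governed by a ratio $\kappa$ of two eigenvalues of its weight matrices. Minimizing $\kappa$ over real weights that use at most $s$ edges of a given $n$-node topology is a nonconvex problem, which has been treated heuristically. First, we give a polynomial-time algorithm that solves it within a constant factor on every connected topology, provided that $s\ge(1+\eta)n$ for a fixed $\eta>0$. With $O(s/\epsilon^2)$ edges, the factor becomes $1+\epsilon$. The main tool is a sparsification theorem for weights of both signs. Second, we determine the worst-case tradeoff between $\kappa$ and the number of edges. Cutting the budget from $s'$ to $s\ge 2n$ raises the optimal $\kappa$ by a factor $O(\min\{\sqrt{s'/s},\log n\})$, and this order is attained whenever $s\le n^{3/2-\alpha}$ for a fixed $\alpha>0$. Third, on every connected topology, a computable design with at most $2n$ edges minimizes the guaranteed unicast cost up to an absolute constant.**

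***Index Terms*—ADMM, decentralized network, communication cost, spectral sparsification, approximation algorithm.**

## I. Introduction

Many estimation, learning and control tasks ask $n$ networked nodes to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where only node $i$ knows $f_i$. When messages are sent to neighbors one at a time, the cost of an iterative method is the number of active links times the number of iterations. Switching links off lowers the first factor and may raise the second.

Ling, Liu, Shi and Tian [1] turned this tension into a design problem. Their weighted ADMM has two weight matrices, and its guaranteed speed is an explicit function of two eigenvalues. They proposed optimizing these eigenvalues under a cap on the number of arcs. They found an $\ell_1$ relaxation unsatisfactory, used a nonconvex heuristic, and recommended a moderate number of arcs on experimental grounds.

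Three questions remain. Can the design problem be solved with a guarantee? How much speed can the cap destroy? How many arcs should be used? This paper answers them up to constant factors, in the ranges of budgets stated in Section I-B.

### A. Related Works

Linear convergence of the conventional decentralized ADMM is proved in [2]. Weighted versions are studied in [1] and [3], and the latter lists edge removal as future work. For average consensus, weight design without an edge budget is a semidefinite program [4], [5].

For nonnegative weights, the theorem of Batson, Spielman and Srivastava [6] and its two-family version [7] reduce the number of edges to $O(n)$ at a constant spectral loss. Related methods have been applied to network design [8], [9] and decentralized learning [10]. The design problem of [1], however, allows weights of both signs, and excluding negative weights can cost an unbounded factor (Remark 1). Entrywise sampling [11] handles signs, but controls only an operator-norm error, which may far exceed the spectral gap. We know of no earlier constant-factor guarantee for the problem of [1].

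Our proofs borrow the following ideas.

- The relaxation is of perspective type [12].
- Treating an edge according to the smaller degree of its endpoints goes back to [13].
- Euclidean embeddings as dual certificates, and their Gaussian projections, are standard for the fastest mixing Markov chain [14]–[17].
- We sum over scales by the information–estimation identity [18], in the spirit of measured descent [19].
- Our worst-case networks are inspired by multilevel preconditioning [20].

### B. Our Contributions and Paper Organization

Let $\kappa_s$ be the best eigenvalue ratio attainable with at most $s$ edges.

Section II develops a design algorithm, consisting of one semidefinite program and a deterministic rounding step. Section III proves that it attains $O(\kappa_s)$ with at most $s$ edges, for $s\ge(1+\eta)n$ and fixed $\eta>0$.

Section IV proves that

$$\kappa_s\le C\min\{\sqrt{s'/s},\ \log n\}\,\kappa_{s'}\qquad(2n\le s\le s'),$$

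and that this is sharp for $s\le n^{3/2-\alpha}$ with fixed $\alpha>0$. It also shows that the guaranteed unicast cost is always minimized with $\Theta(n)$ edges. Section V concludes, and the longer proofs are in the appendices.

All statements about speed refer to the guarantee optimized in [1]. The actual speed on a particular instance may be higher.

### C. Notations

The all-one vector is $e$, and $e_i$ is the $i$-th unit vector. We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The largest and the smallest nonzero eigenvalues are $\sigma_{\max}$ and $\tilde\sigma_{\min}$. The map $\mathrm{OffDiag}$ sets the diagonal to zero. Sums over $\{i,j\}$ count each edge once. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Algorithm Development

### A. Problem Statement

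*Network model.* The topology is a connected undirected graph with $n\ge2$ nodes. Each edge carries two arcs. A *design* is a pair $(D,A)$ such that $D$ is diagonal with positive diagonal, $A$ is symmetric, $a_{ij}=0$ for distinct nonadjacent $i,j$, and

$$D+A\succeq0,\qquad D-A\succeq0,\qquad \mathrm{Null}(D-A)=\mathrm{Span}(e).$$

The design *uses* the edge $\{i,j\}$ if $a_{ij}\ne0$.

*Convergence model.* Suppose that every $f_i$ is $\mu_f$-strongly convex with an $L_f$-Lipschitz gradient. Put $\sigma=\sigma_{\max}(D+A)$ and $\lambda=\tilde\sigma_{\min}(D-A)$. By [1, Corollary 1], each iteration of the weighted ADMM divides a squared primal-dual error by at least $1+\delta$, where

$$\delta(D,A)=\sup_{\theta>1}\ \min\left\{\frac{\lambda}{\theta\sigma},\ \frac{2\mu_f}{\sigma+\frac{\theta L_f^2}{(\theta-1)\lambda}}\right\}. \tag{2}$$

Once the common scale of $D$ and $A$ is tuned, (2) depends on the design only through $\kappa(D,A)=\sigma/\lambda$. For an integer $s\ge n-1$, the limited-arc problem [1, (16)] is equivalent to

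$$\kappa_s=\min\{\kappa(D,A):\ (D,A)\text{ uses at most }s\text{ edges}\}. \tag{3}$$

We write $\kappa_\infty$ for the optimum without a budget.

*Edge weights.* Let $\mathcal W$ be the set of symmetric matrices with zero diagonal that are supported on the edges. For $W\in\mathcal W$, define

$$\mathcal L(W)=\sum_{\{i,j\}}w_{ij}b_{ij}b_{ij}^T,\qquad b_{ij}=e_i-e_j,\qquad \lambda(W)=\min_{y\perp e,\,|y|=1}y^T\mathcal L(W)y .$$

For a design with $W=\mathrm{OffDiag}(A)$, we have

$$D-A=\mathcal L(W),\qquad \|W\|\le\sigma_{\max}(D+A). \tag{4}$$

The inequality holds because both $D+A$ and its diagonal part lie between $0$ and $\sigma_{\max}(D+A)I$.

Conversely, let $\lambda(W)>0$, $M\succeq0$ and $\mathrm{OffDiag}(M)=W$. Then

$$D=\tfrac12\big(M+\mathcal L(W)\big),\qquad A=\tfrac12\big(M-\mathcal L(W)\big) \tag{5}$$

is a design with $\kappa=\|M\|/\lambda(W)$. The choice $M=W+\|W\|I$ gives

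$$\kappa\le 2\|W\|/\lambda(W). \tag{6}$$

### B. Relaxation and Rounding

We replace the number of edges by

$$\Phi(W)=\min\Big\{\sum_{\{i,j\}}q_{ij}:\ q_{ij}=q_{ji}\ge0,\ \ \sum_j\frac{w_{ij}^2}{q_{ij}}\le1\text{ for all }i\Big\}, \tag{7}$$

with $0/0=0$ and $w^2/0=\infty$ for $w\neq0$. If $W$ uses at most $s$ edges and $\|W\|\le1$, then $\Phi(W)\le s$: take $q_{ij}=1$ on the edges in use.

The relaxation of (3) is

$$\begin{aligned}\max_{W\in\mathcal W,\ M}\quad&\lambda(W),\\ \text{s.t.}\quad&0\preceq M\preceq I,\quad \mathrm{OffDiag}(M)=W,\quad \Phi(W)\le s.\end{aligned} \tag{8}$$

This is a semidefinite program of polynomial size, because $w^2/q\le\nu$ can be written as $\begin{pmatrix}q&w\\w&\nu\end{pmatrix}\succeq0$.

**Algorithm 1: Weight design with limited arcs.**

**Require:** A reference budget $s_1$ and an output budget $s_2$. To solve (3), take $s_1=s_2=s$.

1. Solve (8) with $s=s_1$, obtaining $W$, $M$ and $q$.
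2. Round $W$ to a matrix $W'$ with at most $s_2$ edges by Theorem 1 below.
3. Set $M'=M+(W'-W)+\|W'-W\|I$.
4. Output the design (5) built from $W'$ and $M'$.

### C. Connection With Spectral Sparsification

One could sparsify the positive and negative weights separately by [6]. The error would then be relative to the matrix of absolute weights. That matrix can have a much larger norm than $W$, and the rounded Laplacian need not be positive semidefinite.

Our rounding lets $q$ assign a different accuracy to each edge. The combined error is dominated by a single nonnegative matrix of small spectral norm. Adding a sparse version of this matrix restores the full spectral gap.

## III. Sparsification and Approximation Guarantee

### A. Supporting Lemmas

The first lemma is the dual set spectral sparsification lemma of [7], stated after a change of basis. For identical families it is the theorem of [6].

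*Lemma 1 ([7]):* Let $(u_a)$ and $(v_a)$ be finite families of vectors with the same index set. Suppose that $U=\sum_a u_au_a^T$ and $V=\sum_a v_av_a^T$ have ranks at most $d_1$ and $d_2$. For every integer $m>d_1$, a deterministic polynomial-time algorithm finds $t_a\ge0$, at most $m$ of them nonzero, such that

$$\sum_a t_au_au_a^T\succeq\big(1-\sqrt{d_1/m}\big)^2U,\qquad \sum_a t_av_av_a^T\preceq\big(1+\sqrt{d_2/m}\big)^2V .$$

*Lemma 2 (Nonnegative weights):* Let $N\in\mathcal W$ be nonzero with nonnegative entries.

(i) There are vectors $c_{ij}\in\mathrm{Span}(e_i,e_j)$, whose two nonzero entries have product one, such that $\sum_{\{i,j\}}N_{ij}c_{ij}c_{ij}^T\preceq3\|N\|I$.

(ii) Let $0<\eta\le1$, and let $m\ge\max\{n,(1+\eta/2)(n-1)\}$ be an integer. One can compute a nonnegative $N'$, using at most $m$ of the edges of $N$, such that

$$\mathcal L(N')\succeq\mathcal L(N),\qquad \|N'\|\le432\,\eta^{-2}\|N\|.$$

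*Proof:* The vector $y=(2\|N\|I-N)^{-1}e$ is positive by the Neumann series, and $Ny\le2\|N\|y$ entrywise. Put

$$c_{ij}=\sqrt{y_j/y_i}\,e_i+\sqrt{y_i/y_j}\,e_j.$$

The sum in (i) equals $N+\mathrm{diag}((Ny)_i/y_i)$, which proves (i).

For (ii), apply Lemma 1 to $\sqrt{N_{ij}}\,b_{ij}$ and $\sqrt{N_{ij}}\,c_{ij}$, with $d_1=n-1$ and $d_2=n$. Its two factors are at least $\eta^2/36$ and at most $4$. Hence $N'_{ij}=36\eta^{-2}t_{ij}N_{ij}$ satisfies $\mathcal L(N')\succeq\mathcal L(N)$ and

$$N'\preceq\sum_{\{i,j\}}N'_{ij}c_{ij}c_{ij}^T\preceq432\,\eta^{-2}\|N\|I.$$

The norm of a symmetric nonnegative matrix is its largest eigenvalue, so (ii) follows. ∎

### B. Sparsification of Signed Weights

*Theorem 1:* Let $0<\eta\le1$, and let $s\ge(1+\eta)n$ be an integer. For every $W\in\mathcal W$ there is $W'\in\mathcal W$, using at most $s$ of the edges of $W$, such that

$$\mathcal L(W')\succeq\mathcal L(W),\qquad \|W'-W\|\le C\eta^{-5/2}\sqrt{\Phi(W)/s}. \tag{9}$$

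Given any $q$ feasible in (7), such a $W'$ is computed deterministically in polynomial time, with $\sum q_{ij}$ in place of $\Phi(W)$.

*Proof:* See Appendix A. ∎

The theorem makes no assumption on signs, degrees or the spectral gap, and (9) has no logarithmic factor.

### C. Approximation Guarantee

*Theorem 2:* Let $0<\eta\le1$, $s_1\ge n-1$ and $s_2\ge(1+\eta)n$. On every connected topology, Algorithm 1 returns a design that uses at most $s_2$ edges and satisfies

$$\kappa(D,A)\le\Big(1+C\eta^{-5/2}\sqrt{s_1/s_2}\Big)\kappa_{s_1}. \tag{10}$$

*Proof:* Scale any design with at most $s_1$ edges so that $\sigma_{\max}(D+A)=1$. By (4) and the observation after (7), it gives a feasible point of (8). The solution of (8) therefore has $\lambda(W)\ge1/\kappa_{s_1}$.

Theorem 1 gives $\lambda(W')\ge\lambda(W)$. The matrix $M'$ has off-diagonal part $W'$ and satisfies

$$0\preceq M'\preceq(1+2\|W'-W\|)I.$$

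Now (10) follows from (5) and (9). ∎

With $s_1=s_2$, this is a constant-factor approximation that respects the budget. For $0<\epsilon\le1$, taking $s_2=\lceil Cs_1/\epsilon^2\rceil$ gives the factor $1+\epsilon$.

As usual, (8) is solved only to a prescribed accuracy. Its optimum is at least $n^{-C}$, as equal weights on a spanning tree show. A relative error $\zeta$ multiplies the right side of (10) by $1/(1-\zeta)$.

## IV. Minimizing Communication Cost

### A. Tradeoff Between Convergence Speed and Number of Arcs

Theorem 2 also applies when $s_1>s_2$. It then bounds the loss from a budget cut by a square root. For very deep cuts, a second bound takes over.

*Theorem 3:* On every connected topology, for $2n\le s\le s'\le\infty$,

$$\kappa_s\le C\min\{\sqrt{s'/s},\ \log n\}\,\kappa_{s'}. \tag{11}$$

*Proof:* See Appendix B. ∎

Neither term of the minimum can be improved.

*Theorem 4:* For every $\alpha\in(0,1/2)$ there are $c_\alpha>0$ and $n_\alpha$ with the following property. Whenever $n\ge n_\alpha$, $2n\le s\le n^{3/2-\alpha}$ and $s'\ge s$, some connected topology with between $n/2$ and $n$ nodes satisfies

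$$\kappa_s\ge c_\alpha\min\{\sqrt{s'/s},\ \log n\}\,\kappa_{s'}.$$

*Proof:* See Appendix C. ∎

In particular, $2n$ edges always come within a factor $O(\log n)$ of the unconstrained optimum, while on some topologies even $n^{1.49}$ edges lose a factor of that order.

### B. Best Unicast Cost

A design with $s$ edges sends $2ps$ numbers per iteration under unicast. We measure its guaranteed cost by

$$U(D,A)=2ps/\delta(D,A).$$

Let $(D^\circ,A^\circ)$ be the output of Algorithm 1 with $s_1=s_2=2n$, scaled so that $\sigma\lambda=L_f^2$. Only this scale depends on the objective functions.

*Corollary 1:* On every connected topology, and for all $L_f\ge\mu_f>0$, every design that uses exactly $s$ edges satisfies

$$U(D,A)\ge c\sqrt{s/n}\ U(D^\circ,A^\circ).$$

Thus $(D^\circ,A^\circ)$ minimizes $U$ up to an absolute constant, and any design within a fixed factor of the minimum has $\Theta(n)$ edges.

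*Proof:* Put $T(\kappa)=\max\{\kappa,(L_f/\mu_f)\sqrt\kappa\}$. The arithmetic–geometric mean inequality in (2) gives $1/\delta\ge T(\kappa)$. If $\sigma\lambda=L_f^2$, the choice $\theta=2$ gives $1/\delta\le2T(\kappa)$.

Every design has $s\ge n-1\ge n/2$. Theorem 2, together with the monotonicity of $\kappa_s$ when $s<2n$, gives

$$\kappa(D^\circ,A^\circ)\le C\kappa_{2n}\le C\sqrt{s/n}\,\kappa(D,A).$$

Hence

$$U(D^\circ,A^\circ)\le \frac{Cpn\sqrt{s/n}}{\delta(D,A)}\le C\sqrt{n/s}\ U(D,A).\qquad∎$$

### C. Discussions

*Remark 1:* The signs in Theorem 2 cannot be ignored. On arbitrarily large topologies, every design with nonnegative edge weights has $\kappa\ge c\kappa_{2n}\log n$, however many edges it uses. This is shown at the end of Appendix C. Optimizing nonnegative weights and then applying [6] is therefore not a constant-factor method for (3).

The constants in our proofs are large and have not been optimized. The design is computed centrally and offline. The results concern the guarantee (2), and spectral design criteria need not give the best exact performance; see [21] for this distinction in gradient methods.

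## V. Conclusion

For budgets of at least $(1+\eta)n$ edges, with $\eta>0$ fixed, the limited-arc design problem of the weighted ADMM has a polynomial-time constant-factor approximation. For $2n\le s\le n^{3/2-\alpha}$, the worst-case loss from reducing the budget from $s'$ to $s$ has order $\min\{\sqrt{s'/s},\log n\}$. A bounded average degree minimizes the guaranteed unicast cost on every connected topology.

Two ranges remain open: constant-factor approximation when $s=n+o(n)$, and the exact worst-case loss when $s\ge n^{3/2-o(1)}$.

## Appendix A: Proof of Theorem 1

Assume $W\neq0$, and discard the edges with $w_{ij}=0$. Let $q$ be feasible in (7) with sum $\phi$. Put $\beta^2=192\phi/(s-n)$ and replace $q$ by $q/\beta^2$. Then

$$\sum_{\{i,j\}}q_{ij}=\frac{s-n}{192},\qquad \sum_j\frac{w_{ij}^2}{q_{ij}}\le\beta^2\quad\text{for all }i. \tag{12}$$

*Step 1: Accuracies.* Let $d_i=\sum_jq_{ij}$ and $d_{ij}=\min\{d_i,d_j\}$. An edge has class $0$ if $d_{ij}<4$, and class $k\ge1$ if $4^k\le d_{ij}<4^{k+1}$. For an edge of class $k$, set

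$$N_{ij}=2^{-k}|w_{ij}|\le 2|w_{ij}|/\sqrt{d_{ij}}.$$

Label the endpoints of each edge so that $d_i\le d_j$. For a unit vector $y$, the Cauchy–Schwarz inequality and (12) give

$$|y^TNy|\le4\Big(\sum_{\{i,j\}}\frac{q_{ij}}{d_i}y_i^2\Big)^{1/2}\Big(\sum_{\{i,j\}}\frac{w_{ij}^2}{q_{ij}}y_j^2\Big)^{1/2}\le4\beta .$$

Thus $\|N\|\le4\beta$.

*Step 2: Rounding each class.* Take the vectors $c_{ij}$ of Lemma 2(i) for this $N$, and stack $z_{ij}=(b_{ij};c_{ij})\in\mathbb R^{2n}$. Let $n_k$ be the number of nodes with $d_i\ge4^k$. For $k\geq1$, the vectors $z_{ij}$ of class $k$ span at most $2n_k$ dimensions.

Treat the positive and the negative edges of each nonempty class $k\ge1$ separately. Apply Lemma 1 with both families equal to $\sqrt{|w_{ij}|}\,z_{ij}$ and with $m=18\cdot4^kn_k$. This approximates $\sum|w_{ij}|z_{ij}z_{ij}^T$ within factors $1\pm2^{-k}$.

Restore the signs, give weight zero to class $0$, and call the result $\widehat W$. Summing the errors over all classes and both signs gives

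$$-\sum N_{ij}z_{ij}z_{ij}^T\ \preceq\ \sum(\widehat w_{ij}-w_{ij})z_{ij}z_{ij}^T\ \preceq\ \sum N_{ij}z_{ij}z_{ij}^T. \tag{13}$$

The number of edges of $\widehat W$ is at most

$$36\sum_{k\ge1}4^kn_k\le48\sum_id_i=\frac{s-n}{2}.$$

The first diagonal block of (13) gives $\mathcal L(\widehat W)+\mathcal L(N)\succeq\mathcal L(W)$. The second shows that $\sum(\widehat w_{ij}-w_{ij})c_{ij}c_{ij}^T$ has norm at most $12\beta$. Its off-diagonal part is $\widehat W-W$, so $\|\widehat W-W\|\le24\beta$.

*Step 3: Restoring the gap.* The integer $m=\lfloor(s+n)/2\rfloor$ satisfies the hypothesis of Lemma 2(ii). Let $N'$ be the resulting matrix, and put $W'=\widehat W+N'$. Then $W'$ uses at most $s$ edges, $\mathcal L(W')\succeq\mathcal L(W)$, and $\|W'-W\|\le C\eta^{-2}\beta$.

Finally, $s-n\ge\eta s/2$ gives $\beta^2\le384\phi/(\eta s)$, which proves (9). ∎

## Appendix B: Proof of Theorem 3

The square-root bound is Theorem 2 with $\eta=1$, $s_1=s'$ and $s_2=s$. It remains to prove $\kappa_{2n}\le C\kappa_\infty\log n$.

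We use three known facts about a standard Gaussian vector $g$.

- **(G1)** For Lipschitz $F$, $\mathrm{Var}\,F(g)\le\mathbb E|\nabla F|^2$ and $\|F-\mathbb EF\|_4\le C\big\||\nabla F|\big\|_4$ (Gaussian Poincaré inequalities; see [22]).
- **(G2)** A polynomial $P$ of degree at most two satisfies $\|P(g)\|_4\le3\|P(g)\|_2$ [23].
- **(G3)** Let $X$ be independent of $g$ and take at most $n$ values. Put $\mathrm{mmse}(\gamma)=\mathbb E\big|X-\mathbb E[X\mid\sqrt\gamma X+g]\big|^2$. This function is nonincreasing and equals twice the derivative of the mutual information in $\gamma$ [18]. Hence $\int_0^\infty\mathrm{mmse}(\gamma)\,d\gamma\le2\log n$.

*Lemma 3:* Let $x_1,\dots,x_n$ be points of a Euclidean space, and let $\pi$ be a positive probability vector. There are numbers $\mu_i(t)\ge0$, for $t\in2^{\mathbb Z}$, such that

$$\sum_t\sum_i\pi_i\mu_i(t)\le6\log n \tag{14}$$

and the following holds. If all nonzero entries $B_{ij}$ of a matrix $B$ satisfy $i\in S$, $j\in S'$ and $|x_i-x_j|\le t$, then

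$$\Big|\sum_{i,j}B_{ij}|x_i-x_j|^2\Big|\le Ct^2\|B\|\Big(\sum_{i\in S}(1+\mu_i(t))\Big)^{1/2}\Big(\sum_{j\in S'}(1+\mu_j(t))\Big)^{1/2}. \tag{15}$$

*Proof. Step 1: The numbers $\mu_j(t)$.* Define

$$G_j(a)=\log\sum_k\pi_k\exp\Big(\frac{\langle g,x_k-x_j\rangle}{t}-a\frac{|x_k-x_j|^2}{t^2}\Big),\qquad \mu_j(t)=\mathbb E\big[-G_j'(1/2)\big].$$

The normalized summands form a distribution on $k$, under which the mean of $|x_k-x_j|^2/t^2$ is $-G_j'(a)$. The function $G_j$ is convex in $a$, and Jensen's inequality gives

$$|\nabla_gG_j(a)|^2\le-G_j'(a). \tag{16}$$

At $a=1/2$, this distribution is the posterior for the prior $\pi$ and the observation $x_j+tg$. When $j$ is drawn from $\pi$, the indices $j$ and $k$ are independent and identically distributed given the observation. Therefore

$$\sum_j\pi_j\mu_j(t)=2\gamma\,\mathrm{mmse}(\gamma)\le\frac83\int_{\gamma/4}^{\gamma}\mathrm{mmse},\qquad\gamma=t^{-2}.$$

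Summing over $t$ and using (G3) proves (14).

*Step 2: A slowly varying approximation to $\langle g,x_i\rangle$.* Fix $t$ and rescale so that $t=1$. Let $m_j$ be the least power of two with $m_j\ge1+\mu_j$. Put

$$R_j=2\big(G_j(1/2)-G_j(1)\big),\qquad \Gamma_j=G_j(2)-\mathbb EG_j(2).$$

By convexity, $-G_j'(a)\le R_j\le-G_j'(1/2)$ for $a\ge1$. Thus (16) and (G1) give first $\mathbb ER_j^2\le\mu_j^2+16\mu_j$, and then $\|\Gamma_j\|_4\le C\sqrt{m_j}$.

Now consider

$$F_i=\langle g,x_i\rangle+G_i(2)=\log\sum_k\pi_k\exp\big(\langle g,x_k\rangle-2|x_k-x_i|^2\big).$$

If $|x_i-x_j|\le1$ and $0<\tau\le1$, then

$$2\big||x_k-x_i|^2-|x_k-x_j|^2\big|\le\tau|x_k-x_j|^2+4/\tau+2 .$$

Comparing with $G_j(2\pm\tau)$ gives $|F_i-F_j|\le\tau R_j+4/\tau+2$. With $\tau=(1+R_j)^{-1/2}$, this is at most $7\sqrt{1+R_j}$.

Set $\bar F_i=F_i-\mathbb EF_i=\langle g,x_i\rangle+\Gamma_i$. Simultaneously for all $i$ with $|x_i-x_j|\le1$,

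$$|\bar F_i-\bar F_j|\le\omega_j:=7\sqrt{1+R_j}+7\,\mathbb E\sqrt{1+R_j},\qquad\|\omega_j\|_4\le C\sqrt{m_j}. \tag{17}$$

For these $i$ we also have $|\Gamma_i|\le|\Gamma_j|+\omega_j+|\langle g,x_i-x_j\rangle|$, so $\|\Gamma_i\|_4\le C\sqrt{m_j}$.

*Step 3: An exact factorization.* Fix a power of two $m$, and consider the nodes $j$ with $m_j=m$. For a large absolute constant $C_0$, the event

$$\Omega_j=\{\omega_j+|\Gamma_j|<C_0\sqrt m\}$$

fails with probability at most $1/400$.

By (G2), each polynomial $P$ of degree at most two satisfies $\mathbb E[1_{\Omega_j^c}P^2]\le\frac9{20}\mathbb EP^2$. Hence $|\mathbb EP|\le\sqrt2\,\|1_{\Omega_j}P\|_2$. The Riesz representation theorem gives a function $h_j(g)$, vanishing outside $\Omega_j$, such that

$$\|h_j\|_2\le\sqrt2,\qquad \mathbb E[h_jP]=\mathbb EP\quad\text{for all such }P.$$

Shift the lattice $4C_0\sqrt m\,\mathbb Z$ uniformly at random, independently of $g$. Let $z_i$ be the lattice point nearest to $\bar F_i$, and put $a_i=\langle g,x_i\rangle-z_i$. Let $\chi_j$ be the indicator of $|\bar F_j-z_j|\le C_0\sqrt m$. Given $g$, it has mean $1/2$.

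If $|x_i-x_j|\le1$ and $h_j\chi_j\ne0$, then (17) forces $z_i=z_j$. So for $|x_i-x_j|\le1$,

$$|x_i-x_j|^2=\mathbb E\big[2h_j\chi_j(a_i-a_j)^2\big]=\mathbb E\langle U_i,V_j\rangle,$$

where

$$U_i=\big(\sqrt m,\ a_i,\ a_i^2/\sqrt m\big),\qquad V_j=2h_j\chi_j\big(a_j^2/\sqrt m,\ -2a_j,\ \sqrt m\big).$$

We have $|a_i|\le2C_0\sqrt m+|\Gamma_i|$. In particular, $|a_j|\le3C_0\sqrt m$ on $\Omega_j$, so $\mathbb E|V_j|^2\le Cm$. By Step 2, $\mathbb E|U_i|^2\le Cm$ whenever $x_i$ is within distance one of some $x_j$ with $m_j=m$. Other rows $i$ have no nonzero entries in these columns.

*Step 4: Summation.* By the factorization, the pairs with $m_i\ge m_j=m$ contribute to (15) at most

$$C\|B\|\,\big(m\,\#\{i\in S:m_i\ge m\}\big)^{1/2}\big(m\,\#\{j\in S':m_j=m\}\big)^{1/2}.$$

Sum over $m$ by the Cauchy–Schwarz inequality, using $\sum_{m\le m_i}m\le2m_i$. The pairs with $m_i<m_j$ are treated in the same way with rows and columns exchanged. This proves (15). ∎

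*Completion of the proof.* Let $W\in\mathcal W$ with $\|W\|\le1$. We claim that there is a nonnegative $N\in\mathcal W$ with

$$\mathcal L(N)\succeq\mathcal L(W),\qquad\|N\|\le C\log n. \tag{18}$$

Apply the minimax theorem to the nonnegative matrices of norm at most one and the positive semidefinite matrices of trace one. The latter are Gram matrices, so it suffices to show, for all points $x_1,\dots,x_n$, that

$$\sum_{\{i,j\}}w_{ij}|x_i-x_j|^2\le C\nu\log n, \tag{19}$$

where

$$\nu=\max\Big\{\sum_{\{i,j\}}N_{ij}|x_i-x_j|^2:\ N\in\mathcal W,\ N_{ij}\ge0,\ N\preceq I\Big\}.$$

If $\nu=0$, all edges have length zero and (19) is trivial. Otherwise, since the program is strictly feasible, duality gives $Y\succeq0$ with $\mathrm{tr}\,Y=\nu$ and $2Y_{ij}\ge|x_i-x_j|^2$ on every edge. The radii $r_i=\sqrt{2Y_{ii}}$ then satisfy $|x_i-x_j|^2\le r_ir_j$ on every edge.

Raise each radius to at least $n^{-1/2}\max_jr_j$, and round it up to a power of four. The radii now take at most $C\log n$ values, and $\sum_i r_i^2\le64\nu$.

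Let $S_k=\{i:r_i=4^k\}$. Apply Lemma 3, with $\pi_i\propto r_i^2$, to the $S_k\times S_l$ block of $W$ at scale $t=2^{k+l}$. Since $t^2=4^k4^l$, the arithmetic–geometric mean inequality bounds the contribution of this block by

$$C\sum_{i\in S_k}r_i^2\big(1+\mu_i(2^{k+l})\big)+C\sum_{j\in S_l}r_j^2\big(1+\mu_j(2^{k+l})\big).$$

For a fixed node in $S_k$, different values of $l$ give different scales. Summing over the blocks and using (14) gives $C(\log n)\sum_ir_i^2$. This proves (19), and hence (18).

Finally, apply (18) to an unconstrained optimal design scaled so that $\sigma_{\max}(D+A)=1$. Lemma 2(ii) with $m=2n$, followed by (6), gives $\kappa_{2n}\le C\kappa_\infty\log n$. ∎

## Appendix C: Proof of Theorem 4

We build a network with $J+1$ levels in which every pair of levels can contribute to the spectral gap. Collecting all these contributions requires cancellation between edges of almost equal length, and this cancellation needs many edges.

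### A. Construction

Fix a smooth radial function $\gamma$ on $\mathbb R^4$, supported in the ball of radius $1/8$, whose partial derivative $\partial_1\gamma$ has unit $L^2$ norm. For $a$ in the torus $\mathbb T=\mathbb R^4/\mathbb Z^4$, let $x(a)\in L^2(\mathbb T)$ be the periodized translate of $\gamma$ by $a$. Then

$$|x(a)-x(b)|=\varphi(\mathrm{dist}(a,b)),$$

where $\varphi(t)$ is the $L^2(\mathbb R^4)$ distance between $\gamma$ and a translate by a vector of length $t$. The function $\varphi$ is $1$-Lipschitz, is a positive constant for $t\ge1/4$, and satisfies $\varphi(t)/t\to1$ as $t\to0$. Fix an absolute constant $\vartheta\in(0,1/8]$ such that $\varphi(t)\ge t/2$ on $[0,2\vartheta]$.

Take an integer $J\ge1$. For $0\le k\le J$ and $0\le m\le2J$, put

$$r_k=\vartheta4^{k-J},\qquad N_k=16^{J-k},\qquad N=\sum_kN_k,\qquad \ell_m=\vartheta2^{m-2J}.$$

Thus $N_kr_k^2=\vartheta^2$ and $r_kr_l=\ell_{k+l}^2$. By continuity, we can choose $t_m\in[\ell_m,2\ell_m]$ with $\varphi(t_m)=\ell_m$.

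The remaining parameters are integers $K$ and $N_*$ satisfying

$$K\ge4/r_0,\qquad N_*\ge C_2N^3, \tag{20}$$

where $C_2\ge1$ is an absolute constant fixed below. Set $\epsilon_{kl}=1/(K\min\{r_k,r_l\})\le1/4$.

Divide $\mathbb T$ into $K^4$ equal cubes, and call their centers *sites*. At each site, place $N_k$ nodes of level $k$ for every $k$, and $N_*$ *anchors*. There are $n_0=K^4(N+N_*)$ nodes. The edges are of two kinds.

- A *tie* joins each level node to each anchor at the same site.
- A *shell edge* joins a level-$k$ node at $a$ to a level-$l$ node at $b$ whenever
$$t_{k+l}-2/K\le\mathrm{dist}(a,b)\le(1+\epsilon_{kl})t_{k+l}+2/K.$$

*Lemma 4:* Every design on this graph with at most $(J+1)K^6$ edges has $\kappa\ge cN_*/J$. So does every design with nonnegative edge weights.

*Lemma 5:* There is $W\in\mathcal W$ with

$$\|W\|\le C,\qquad \lambda(W)\ge cJ^2/N_*,\qquad \Phi(W)\le C(J^3K^6+n_0).$$

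In particular, the graph is connected.

### B. Proof of Lemma 4

Assign to each node $i$ the point $x_i=x(a)$ of its site $a$. Let $\rho_i=r_k$ on level $k$, and $\rho_i=0$ on anchors. Then $|\rho|^2=(J+1)\vartheta^2K^4$.

On a shell edge, the distance between the sites differs from $t_{k+l}$ by at most $4\epsilon_{kl}\ell_{k+l}$, because $1/K\le\epsilon_{kl}\ell_{k+l}$. Hence

$$\big||x_i-x_j|-\ell_{k+l}\big|\le4\epsilon_{kl}\ell_{k+l}\le\ell_{k+l}.$$

It follows that

$$\big||x_i-x_j|^2-\rho_i\rho_j\big|\le\frac{12}{K}\max\{\rho_i,\rho_j\},\qquad|x_i-x_j|^2\le4\rho_i\rho_j. \tag{21}$$

Both inequalities hold trivially on ties.

Let $W$ be the edge weights of a design with $s\le(J+1)K^6$ edges. Each row of $W$ has Euclidean norm at most $\|W\|$. By (21) and the Cauchy–Schwarz inequality,

$$\sum_{\{i,j\}}w_{ij}|x_i-x_j|^2\le\tfrac12\rho^TW\rho+\frac{12\sqrt s}{K}\|W\|\,|\rho|\le CJK^4\|W\| .$$

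For nonnegative $W$, the final bound follows from the second inequality in (21), with no restriction on $s$.

A constant fraction of the pairs of sites are at distance at least $1/4$, and all sites carry equally many nodes. The left side is therefore at least

$$\frac{\lambda(W)}{2n_0}\sum_{i,j}|x_i-x_j|^2\ge c\,n_0\lambda(W).$$

By (4), $\kappa\ge\|W\|/\lambda(W)\ge cN_*/J$. ∎

### C. Proof of Lemma 5

*Step 1: The weights.* Let $S_t(a,b)$ be the probability that a uniform point of the cube at $a$, moved by a uniform vector of length $t<1/2$, lands in the cube at $b$. The matrix $S_t$ is symmetric and stochastic. It vanishes unless $|\mathrm{dist}(a,b)-t|\le2/K$.

This matrix is the compression of spherical averaging on $L^2(\mathbb T)$ to the functions that are constant on cubes. Spherical averaging has Fourier multiplier $\beta(2\pi t|\xi|)$, $\xi\in\mathbb Z^4$. In terms of Bessel functions,

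$$\beta(\tau)=2\mathsf J_1(\tau)/\tau,\qquad \beta'(\tau)=-2\mathsf J_2(\tau)/\tau.$$

The standard Bessel estimates give

$$|\beta'(\tau)|\le C\min\{\tau,\tau^{-3/2}\},\qquad 1-\beta(\tau)\ge c\min\{\tau^2,1\},$$

and $-\beta'(\tau)\ge c\tau$ for $0\le\tau\le3$.

Define

$$\Psi_{kl}=\big(S_{t_{k+l}}-S_{(1+\epsilon_{kl})t_{k+l}}\big)/\epsilon_{kl}.$$

With $\tau=2\pi t_{k+l}|\xi|$, the mean value theorem shows that the corresponding multiplier $\psi_{kl}$ satisfies

$$|\psi_{kl}|\le C\min\{\tau^2,\tau^{-1/2}\},\qquad\psi_{kl}\ge c\tau^2\quad\text{if }\tau\le2. \tag{22}$$

Within a site, let $u_k$ be the indicator of level $k$ normalized to unit length, and let $P_0$ be the coordinate projection onto level $0$. For an absolute constant $C_1$ chosen in Step 2, put

$$H=\sum_{k,l}\Psi_{kl}\otimes u_ku_l^T+C_1\big(I\otimes P_0-S_{t_0}\otimes u_0u_0^T\big).$$

This matrix is symmetric, has zero row sums, and is supported off the diagonal on shell edges.

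By (22), the matrix $(\psi_{kl}(\xi))_{k,l}$ has absolute row sums at most $C$ for every $\xi$, since $t_{k+l}$ is comparable to a geometric sequence in $l$. Hence $\|H\|\le C$.

Let $T\in\mathcal W$ give each tie the weight $(NN_*)^{-1/2}$, so that $\|T\|=1$. Define $W=T-\mathrm{OffDiag}(H)$. Then $\|W\|\le C$ and $\mathcal L(W)=\mathcal L(T)+H$.

*Step 2: Vectors that are constant on sites.* On such vectors, the quadratic form of $H$ is given by the matrix

$$\bar H=\vartheta^2\Big(\sum_{k,l}\ell_{k+l}^{-2}\Psi_{kl}+C_1\ell_0^{-2}(I-S_{t_0})\Big).$$

Fix $\xi\ne0$. Put $z=2\pi|\xi|$ and $Z=\min\{z,1/\ell_0\}$, and let $b$ be the number of indices $m\in\{0,\dots,2J\}$ with $\ell_mz\le1$. The multiplier corresponding to $\bar H/\vartheta^2$ has three parts.

- There are at least $b^2/4$ pairs with $k+l<b$. Each contributes at least $cZ^2$, by (22).
- The remaining pairs, if any, contribute in absolute value at most $C\sum_{m\ge b}(m+1)\ell_m^{-2}\le C(b+1)Z^2$.
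- The last term contributes at least $cC_1Z^2$.

These constants do not depend on $C_1$. For $C_1$ large enough, the total is at least $c(b+1)^2Z^2$.

If $b\ge J$, then $(b+1)Z\ge J$ because $Z\ge1$. If $b<J$, then $Z\ge1/\ell_b\ge2^J\ge J$. Consequently,

$$\bar y^T\bar H\bar y\ge cJ^2|\bar y|^2\quad\text{for every site vector }\bar y\text{ with zero sum}. \tag{23}$$

*Step 3: General vectors.* For $y\in\mathbb R^{n_0}$, let $\bar y_a$ be its mean over the anchors at $a$. Add a constant to $y$ so that $\bar y$ has zero sum. Let $v$ and $v'$ be the deviations of $y$ from $\bar y$ on level nodes and on anchors, respectively.

Since $v'$ sums to zero at each site,

$$y^T\mathcal L(T)y=\sqrt{N_*/N}\,|v|^2+\sqrt{N/N_*}\,|v'|^2 .$$

By (23) and $\|H\|\le C$,

$$y^THy\ge cJ^2|\bar y|^2-C\sqrt N|\bar y||v|-C|v|^2\ge\tfrac c2J^2|\bar y|^2-C'N|v|^2$$

for an absolute constant $C'$. Take $C_2=(C'+1)^2$ in (20). Then

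$$y^T\mathcal L(W)y\ge cJ^2|\bar y|^2+|v|^2+\sqrt{N/N_*}\,|v'|^2\ge\frac{cJ^2}{N_*}|y|^2 .$$

The last step uses $|y|^2\le4N_*|\bar y|^2+2|v|^2+2|v'|^2$ and $N_*\ge N\ge J^2$. Since $|y|$ is at least the distance from $y$ to the constant vectors, $\lambda(W)\ge cJ^2/N_*$.

*Step 4: The bound on $\Phi$.* We choose numbers $q_{ij}$ separately for the three parts of $W$.

First, consider the weights coming from $\Psi_{kl}$ with $k\le l$. At any node, their absolute values sum to at most

$$(2/\epsilon_{kl})\sqrt{N_k/N_l}=2Kr_l.$$

Choose $q_{ij}=(J+1)Kr_l|w_{ij}|$ for these weights. At each node, this pair of levels adds at most $2/(J+1)$ to $\sum_jw_{ij}^2/q_{ij}$, and each node takes part in at most $J+1$ pairs. The sum of $q_{ij}$ for this pair is at most

$$K^4N_l\cdot2(J+1)K^2r_l^2=2(J+1)\vartheta^2K^6.$$

There are at most $(J+1)^2$ pairs.

Next, for the weights coming from the $C_1$ term, choose $q_{ij}=|w_{ij}|$. For ties, choose $q_{ij}=1/N$. In both cases the node sums $\sum_jw_{ij}^2/q_{ij}$ are at most $C$, and $\sum q_{ij}\le Cn_0$.

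Add the three choices of $q$ and use $(\sum_a w_a)^2/\sum_a q_a\le\sum_a w_a^2/q_a$. After multiplying $q$ by a constant, it is feasible in (7). This gives $\Phi(W)\le C(J^3K^6+n_0)$. ∎

### D. Choice of Parameters

Given $\alpha,n,s,s'$, take

$$J=\Big\lfloor\min\Big\{\sqrt{s'/s},\ \frac{\alpha}{24}\log_2n\Big\}\Big\rfloor,\qquad K=\Big\lceil\Big(\frac{s}{J+1}\Big)^{1/6}\Big\rceil,\qquad N_*=\Big\lfloor\frac n{K^4}\Big\rfloor-N .$$

For large $n$ we have $J\ge1$ and

$$4^J\le n^{\alpha/12},\qquad K\ge\Big(\frac{n}{\log_2n}\Big)^{1/6},\qquad K^4\le16\,n^{1-2\alpha/3},\qquad N^3\le8n^{\alpha/2}.$$

Hence, for $n\ge n_\alpha$, condition (20) holds and $n/2\le n_0\le n$.

Since $s\le(J+1)K^6$, Lemma 4 gives $\kappa_s\ge cN_*/J$.

Since $(J+1)K^6\le64s$, the matrix of Lemma 5 satisfies $\Phi(W)\le CJ^2s\le Cs'$. Theorem 1 with $\eta=1$ yields $W'$ with at most $s'$ edges, $\|W'\|\le C$ and $\lambda(W')\ge cJ^2/N_*$. By (6), $\kappa_{s'}\le CN_*/J^2$.

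Thus $\kappa_s/\kappa_{s'}\ge cJ$, which proves Theorem 4. ∎

For Remark 1, let $J$ be arbitrary, and take $K=\lceil4/r_0\rceil$ and $N_*=\lceil C_2N^3\rceil+J^3K^2$. Then $\log n_0\le CJ$ and $\Phi(W)\le Cn_0$. The same argument gives $\kappa_{2n_0}\le CN_*/J^2$. By Lemma 4, every design with nonnegative edge weights has $\kappa\ge cN_*/J$, as claimed.
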